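# The price of weight sharing in shallow Bayesian convolutional networks: a sharp threshold for the evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional network (CNN) is a locally connected network (LCN) whose filters are forced to agree across positions. One expects this constraint to help on tasks with translational structure and to hurt on the others. We ask when it can lower the Bayesian evidence. We consider one hidden layer with $N_c$ channels and no biases, a smooth bounded odd activation, and a smooth convex Lipschitz loss. The number $P$ of examples is at most proportional to the number of hidden neurons, and $\Lambda\ge1$ bounds the eigenvalues of the Gram matrix of the patches at each position. First, we prove that the log-evidence of the LCN exceeds that of the CNN by at most $O\big(P(\Lambda^2/N_c)^{1/3}\big)$, whatever the target function and the number of positions. Second, we show that the threshold is sharp: for the logistic loss and tanh or erf activation, the worst-case price of weight sharing per example vanishes if and only if $\Lambda=o(\sqrt{N_c})$. Third, in the proportional limit with bounded $\Lambda$ and finitely many positions, the CNN wins by an amount proportional to $P$ whenever an explicit statistic of the off-diagonal local kernel does not vanish. The proofs concern the exact nonlinear partition functions and assume no Gaussian equivalence.

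## I. Introduction

Convolutional layers combine two design choices, locality and weight sharing. The effect of the second is isolated by comparing a CNN with the LCN that has the same receptive fields and a separate filter at each position. With $n$ positions, the LCN has $n$ times as many filters and contains the CNN as a special case. The known embedding in the opposite direction multiplies the number of channels by $n$ [1].

At infinite width and without pooling, the two architectures define the same Gaussian process [2], so any difference between them is a finite-width effect. Several works construct tasks on which the CNN needs fewer examples [3, 4]. For online learning of a convolutional teacher, Ref. [5] finds that either architecture can be ahead, depending on input correlations and training time. These results concern targets built to suit convolutions.

Aiudi et al. [6] extended kernel renormalization [7, 8] to both architectures, in the limit where the number of examples $P$ is proportional to the number of channels $N_c$. They obtained an effective action for an $n\times n$ matrix $\bar Q$ that reweights the local kernels $K^{ij}$. Their LCN action is their CNN action restricted to diagonal $\bar Q$. This has a curious consequence that seems to have gone unexamined. The smaller model minimizes the same function over a larger set, so it should have at least as much evidence on *every* task.

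The action cannot settle the matter. The reduction to $\bar Q$ is exact for linear networks [9], but for nonlinear ones it rests on an ansatz [6, 10] and on a fixed number of positions. Sampling experiments and replica calculations also indicate that kernel renormalization fails at large load, already in fully connected networks, because a few neurons acquire macroscopic readout weights [11]. Two questions remain: (i) when can weight sharing lower the evidence of a nonlinear network? (ii) When does it raise it?

In this work we answer (i) in the worst case over tasks, for one hidden layer under the assumptions of Section II. The answer depends on a single number, the largest eigenvalue $\Lambda$ of the local covariance matrices. Weight sharing costs $o(P)$ on all tasks when $\Lambda\ll\sqrt{N_c}$, and it can cost an amount proportional to $P$ when $\Lambda$ is of order $\sqrt{N_c}$. For (ii) we prove a sufficient condition, which is a non-perturbative counterpart of the first-order correction to $\bar Q$ found in Ref. [6]. Proofs are in the appendices.

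## Results

## II. LCNs cannot gain extensive evidence over CNNs when $\Lambda\ll\sqrt{N_c}$

Each example $\mu=1,\dots,P$ consists of $n$ patches $x_i^\mu\in\mathbb R^M$, which may overlap. Let $X_i$ be the $P\times M$ matrix with rows $x_i^\mu/\sqrt{\lambda_0M}$, so that $X_iX_j^\top$ is the local covariance matrix of Ref. [6]. There are $N_1=nN_c$ hidden neurons, and we set $\alpha_1=P/N_1$. The vectors of outputs on the training set are

$$
f_{\rm CNN}=\sum_{a=1}^{N_c}\sum_{i=1}^n u_i^a\,\sigma(X_iw^a),\qquad
f_{\rm LCN}=\sum_{a=1}^{N_c}\sum_{i=1}^n u_i^a\,\sigma(X_iw_i^a),\qquad
u_i^a=\frac{v_i^a}{\sqrt{N_1}} .
\tag{1}
$$

Under the prior, the filters $w\sim\mathcal N(0,\mathbb 1_M)$ and the readouts $v\sim\mathcal N(0,1/\lambda_1)$ are independent. The evidence, or partition function, is

$$
Z=\mathbb E\,e^{-L(f)},\qquad L(f)=\sum_{\mu=1}^P\ell_\mu(f_\mu),
\tag{2}
$$

where $\ell_\mu$ contains the label and the temperature. Brackets $\langle\cdot\rangle$ denote posterior averages, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. The local kernels are $K^{ij}=\mathbb E\,\sigma(X_iw)\sigma(X_jw)^\top$.

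We make three assumptions.

- **(H1)** The activation is odd and $C^2$, and $\sigma,\sigma',\sigma''$ are bounded. Absorbing a factor into $\lambda_1$, we take the bound to be 1.
- **(H2)** Each $\ell_\mu$ is nonnegative, convex and $C^3$. For some $B\ge1$ we have $|\ell_\mu'|,\ell_\mu'',|\ell_\mu'''|\le B$ and $L(0)\le BP$.
- **(H3)** For some $\Lambda\ge1$ we have $\|X_iX_i^\top\|\le\Lambda$ at every position $i$.

Both tanh and erf satisfy (H1). The logistic loss $\log(1+e^{-y^\mu f})$ satisfies (H2) with $B=1$ for all labels $y^\mu=\pm1$. Nothing is assumed about the relation between different positions.

**Theorem 1.** *Under (H1)–(H3), for all $P,M,n,N_c$,*

$$
\log Z_{\rm CNN}\ \ge\ \log Z_{\rm LCN}-C\,P\,(1+\alpha_1)^{4/3}\Big(\frac{\Lambda^2}{N_c}\Big)^{1/3},
\tag{3}
$$

*where $C$ depends only on $B$ and $\lambda_1$.*

For isotropic Gaussian patches, $\Lambda=O(1+P/M)$ with high probability. In the proportional limit of Ref. [6] the error term is then $O(P^{2/3})$. This holds at any fixed load, whether or not neurons condense, and even if the target uses unrelated filters at different positions.

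Equation (3) is also a statement about prediction. For the logistic loss, the chain rule [12] gives

$$
-\log Z=-\sum_{\mu=1}^P\log p\big(y^\mu\,\big|\,x^\mu,\ \text{examples }1,\dots,\mu-1\big),
\tag{4}
$$

where $p$ is the posterior predictive distribution. For i.i.d. examples, the expectation of Eq. (4) is the area under the learning curve of the test cross-entropy. Theorem 1 bounds the amount by which this area can be larger for the CNN.

Since $C$ does not depend on $n$, the theorem also compares different widths.

**Corollary 1.** *Under (H1)–(H3), Eq. (3) remains true if the LCN has $kN_c$ channels, for any integer $k\ge1$. It also holds, with $\alpha_1$ replaced by 0, if $Z_{\rm LCN}$ is replaced by the evidence of the infinite-width Gaussian process with kernel $\bar K=(\lambda_1n)^{-1}\sum_iK^{ii}$.*

To see this, list every position $k$ times. The LCN becomes the LCN with $kN_c$ channels. The law of the CNN does not change, because the $k$ Gaussian readouts of a repeated position add up. The second claim follows from the central limit theorem as $k\to\infty$.

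The quadratic loss of Ref. [6] is not Lipschitz, but it can be truncated when the inputs are Gaussian.

**Corollary 2.** *Assume (H1) and let $\ell_\mu(f)=(f-y^\mu)^2/2T$ with $T>0$ fixed. Let the examples be i.i.d., with $|y^\mu|\le1$ and with $(x_1^\mu,\dots,x_n^\mu)$ a centered Gaussian vector whose covariance has bounded norm. The label may depend on the input in any way. If $P,N_c,M\to\infty$ at fixed ratios and fixed $n$, then*

$$
\liminf\ \frac1P\,\mathbb E_{\rm data}\log\frac{Z_{\rm CNN}}{Z_{\rm LCN}}\ \ge\ 0 .
$$

The mechanism behind Theorem 1 is superposition. A typical LCN neuron learns through a small displacement $\delta_i$ of its filter. A shared filter can carry the sum $\sum_is_i\delta_i$, where the $s_i$ are the signs of its readouts. Each position then recovers its own displacement, and the others average out. Neurons with large readouts cannot be superposed, but there are few enough of them to give nearly each one a channel.

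Cancelling cross-talk with random signs is the idea behind feature hashing [13]. We combine it with Lindeberg's replacement method [14] and with a dropout argument in the spirit of Ref. [15].

## III. The threshold is sharp

Fix $\sigma$ and $\lambda_1$, and take the logistic loss. We define the worst-case price of weight sharing as

$$
\Pi(N_c,\Lambda)=\sup\ \frac1P\log\frac{Z_{\rm LCN}}{Z_{\rm CNN}} .
\tag{5}
$$

The supremum runs over all $n$, all $M$, and all binary training sets that satisfy (H3) and $P\le N_1$.

**Theorem 2.** *Assume (H1) and $\mathbb E\sigma(g)^4<3\,(\mathbb E\sigma(g)^2)^2$ for a standard Gaussian $g$, as is the case for tanh and erf. There are $c,C>0$, depending only on $\sigma$ and $\lambda_1$, such that if $N_c\to\infty$ and $\Lambda^2/N_c\to\rho\in[0,1]$, then*

$$
c\,\rho^2\ \le\ \liminf\Pi\ \le\ \limsup\Pi\ \le\ C\rho^{1/3}.
\tag{6}
$$

*Consequently, as $N_c\to\infty$, we have $\Pi\to0$ if and only if $\Lambda=o(\sqrt{N_c})$.*

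The task that gives the lower bound uses $M\asymp\sqrt{N_c}$ orthogonal patterns. Each example shows one pattern at one of $M$ positions on a blank background, and is repeated about $\Lambda$ times. The labels form a Hadamard matrix, so different positions require orthogonal displacements of the filter.

Each displacement has entries of order $\sqrt{\rho/M}$, to which a neuron responds linearly. Their superposition has entries of order $\sqrt\rho$ and begins to saturate the activation. The penalty is thus a nonlinear effect, and it appears while the channels still far outnumber the positions.

## IV. Off-diagonal local kernels give a strict advantage

Theorem 1 has no counterpart with the architectures exchanged. For an output vector $f$, let $r=-\nabla L(f)$ and define

$$
F_{ij}(f)=\frac1P\Big[r^\top K^{ij}r-\sum_\mu\ell_\mu''(f_\mu)\,K^{ij}_{\mu\mu}\Big].
\tag{7}
$$

To recognize this quantity, average it over the infinite-width posterior with quadratic loss. With $\tilde y=(T+\bar K)^{-1}y$, the result is

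$$
\frac1P\,\tilde y^\top K^{ij}\tilde y-\frac1P\,{\rm Tr}\big[K^{ij}(T+\bar K)^{-1}\big].
$$

At $T=0$ this is the first-order correction $\delta\bar Q_{ij}$ of Ref. [6].

**Theorem 3.** *Assume (H1)–(H3). Fix $n$, $\Lambda$, $B$, $\lambda_1$, the ratio $\alpha_c=P/N_c$ and a number $\theta>0$. There is $c>0$ such that, for all large $P$,*

$$
\max_{i\ne j}\ \big\langle|F_{ij}(f)|\big\rangle_{\rm LCN}\ge\theta
\qquad\Longrightarrow\qquad
\log Z_{\rm CNN}\ge\log Z_{\rm LCN}+cP .
\tag{8}
$$

As an example, take tanh, the logistic loss and two positions. Show each of $P/2$ orthonormal patterns once on the left and once on the right, with the other patch blank. Give both copies the same arbitrary label.

The prior of the LCN is invariant under a sign change of any single output, so $Z_{\rm LCN}=2^{-P}$. The LCN is exactly at chance at every width.

On the other hand, $F_{12}=P^{-1}\mathbb E\sigma(g)^2\sum r_\mu r_{\mu'}$, where the sum runs over the pairs of copies. Each term obeys $r_\mu r_{\mu'}\ge\frac14e^{-|f_\mu|-|f_{\mu'}|}$. Since $\langle|f|^2\rangle=O(P)$ (Appendix E), Jensen's inequality gives the hypothesis of Theorem 3. The CNN therefore beats chance by a constant per example, at every $\alpha_c>0$.

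| Regime | $\log Z_{\rm CNN}-\log Z_{\rm LCN}$ |
|---|---|
| $\Lambda\ll\sqrt{N_c}$ and $P=O(N_1)$ | at least $-o(P)$ on every task |
| $\Lambda\asymp\sqrt{N_c}$ and $P\le N_1$; logistic loss, tanh or erf | at most $-cP$ on some task |
| $n,\Lambda,\alpha_c$ fixed; some off-diagonal $F_{ij}$ not vanishing | at least $cP$ |

**Table I.** The effect of weight sharing on the evidence, under (H1)–(H3).

## V. Discussion

Below the threshold $\Lambda\asymp\sqrt{N_c}$, and in the setting considered here, weight sharing involves no trade-off in evidence at leading order. The CNN matches an LCN with $n$ times as many filters on every task, and it is strictly better on some. Theorems 1 and 3 thus give a rigorous form to the advantage that Ref. [6] attributes to the off-diagonal local kernels.

Several questions are left open.

(i) The evidence controls the area under the learning curve. We do not compare the two architectures at a single value of $P$.

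(ii) The exponents in Eq. (6) do not match. The lower bound also uses a growing number of positions, and the threshold may be higher at fixed $n$ or for isotropic data.

(iii) Biases, or inputs with a dominant principal component, make $\Lambda$ proportional to $P$. Theorem 1 then says nothing in the proportional limit. ReLU activations, deeper networks and zero temperature are not covered.

## Appendix A: Tying the filters of one channel

In this appendix $C$ depends only on $B$. We realize a standard Gaussian vector $w$ as the value at time 1 of a Brownian motion with filtration $\mathcal F_t$. For a progressively measurable drift $\eta$, put

$$
\delta=\int_0^1\eta_t\,dt,\qquad H=\mathbb E\int_0^1|\eta_t|^2dt\ \ge\ \mathbb E|\delta|^2 .
$$

The Boué–Dupuis formula [16] states that, for bounded measurable $\Phi$,

$$
\log\mathbb E\,e^{\Phi(w)}=\sup_{\eta:\,H<\infty}\big[\mathbb E\,\Phi(w+\delta)-H/2\big].
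\tag{A1}
$$

For $G\in C^1$ with bounded gradient, let $\zeta_t=\mathbb E[\nabla G(w)\mid\mathcal F_t]$. The Clark–Ocone formula [17] and the tower property give, respectively,

$$
{\rm Var}\,G(w)=\mathbb E\int_0^1|\zeta_t|^2dt,\qquad
\mathbb E\,\nabla G(w)\cdot\delta=\mathbb E\int_0^1\zeta_t\cdot\eta_t\,dt .
\tag{A2}
$$

Such representations are a known route to Gaussian inequalities [18].

Fix $b\in\mathbb R^P$, which will be the output of the rest of the network, and let $r=-\nabla L(b)$. Then $\|r\|_\infty\le B$. Since $\nabla L$ is $B$-Lipschitz,

$$
\big|L(b+\xi+\Delta)-L(b+\xi)+r\cdot\Delta\big|\le B|\Delta|\,(|\xi|+|\Delta|).
\tag{A3}
$$

**Lemma 1.** *Let $\xi(w)\in\mathbb R^P$ be bounded, odd, $C^2$ and $\kappa$-Lipschitz, with $\|\nabla^2(r\cdot\xi)\|\le B\kappa$ and $\kappa\le1/(8B)$. Put $V=\mathbb E(r\cdot\xi)^2$. Then*

$$
\Big|\log\mathbb E\,e^{-L(b+\xi)}+\mathbb E\,L(b+\xi)-\frac V2\Big|\le4B\kappa\,\big(V+\mathbb E|\xi|^2\big).
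$$

*Proof.* Let $G=r\cdot\xi$, which has mean zero, and let $\Delta=\xi(w+\delta)-\xi(w)$. Then $|\Delta|\le\kappa|\delta|$ and $|r\cdot\Delta-\nabla G(w)\cdot\delta|\le B\kappa|\delta|^2/2$.

Take $\Phi=-L(b+\xi)$. By (A2) and (A3), the bracket in (A1) differs from

$$
-\mathbb E\,L(b+\xi)+\mathbb E\int_0^1\zeta_t\cdot\eta_t\,dt-H/2
$$

by at most $2B\kappa(H+\mathbb E|\xi|^2)$. The choice $\eta=\zeta$ gives the lower bound. The upper bound follows from Cauchy–Schwarz and

$$
\sqrt{VH}-\big(\tfrac12-2B\kappa\big)H\le\frac{V}{2(1-4B\kappa)}\le\frac V2+4B\kappa V.\qquad\square
$$

**Lemma 2.** *Let $0<\epsilon\le1/2$, and let $u\in\mathbb R^n$ satisfy $\Lambda|u|\le\epsilon/(26B)$. With independent uniform signs $s_i$, define the untied and tied outputs*

$$
\xi_{\rm L}=\sum_iu_i\,\sigma(X_iw_i),\qquad\xi_{\rm C}=\sum_is_iu_i\,\sigma(X_iw).
$$

*Then, for every $b$,*

$$
\mathbb E\,e^{-L(b+\xi_{\rm C})}\ \ge\ e^{-C\epsilon P|u|^2}\ \mathbb E\,e^{-L(b+(1-\epsilon)\xi_{\rm L})}.
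$$

*Proof.* Put $\kappa=\Lambda|u|$, $G_i(w)=r\cdot\sigma(X_iw)$, $V_i=\mathbb EG_i^2$ and $V=\sum_iu_i^2V_i$. The Hessian of $G_i$ is $X_i^\top{\rm diag}(r_\mu\sigma'')X_i$, whose norm is at most $B\Lambda$.

*Mean losses.* Since $\sigma$ is odd, inserting the signs $s_i$ in $\xi_{\rm L}$ does not change its law. Given the filters, each coordinate of either output is then a sum of random signs with coefficients at most $|u_i|$ in size. Corresponding coordinates therefore have mean zero, equal variances at most $|u|^2$, and third absolute moments at most $3|u|^3$. Taylor's formula and $|u|\le\epsilon$ give

$$
\big|\mathbb E\,L(b+\xi_{\rm C})-\mathbb E\,L(b+(1-\epsilon)\xi_{\rm L})\big|\le C\epsilon P|u|^2 .
\tag{A4}
$$

*Untied channel.* As a function of $(w_1,\dots,w_n)$, $\xi_{\rm L}$ has Lipschitz constant at most $\sqrt\Lambda|u|\le\kappa$. The Hessian of $r\cdot\xi_{\rm L}$ is block diagonal, with norm at most $B\kappa$. Lemma 1 yields

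$$
\log\mathbb E\,e^{-L(b+(1-\epsilon)\xi_{\rm L})}\le-\mathbb E\,L(b+(1-\epsilon)\xi_{\rm L})+\Big(\frac{1-\epsilon}2+4B\kappa\Big)V+4B\kappa P|u|^2 .
\tag{A5}
$$

*Tied channel.* Lemma 1 would lose a factor $\sqrt n$ here, so we use the signs. Let $\zeta^i$ be the process associated with $G_i$. For each $s$, choose $\eta=\sum_is_iu_i\zeta^i$ in (A1). Then $\delta=\sum_is_i\delta_i$, where $\delta_i=u_i\int_0^1\zeta_t^i\,dt$ and $\mathbb E|\delta_i|^2\le u_i^2V_i$. From now on expectations include $s$, so that $H=V$ and $\mathbb E|\delta|^2\le V$.

The drift changes the output by $\Delta=\sum_js_ju_jA_j$, where $A_j=\sigma(X_j(w+\delta))-\sigma(X_jw)$. Write $\partial_kA=\frac12(A|_{s_k=1}-A|_{s_k=-1})$, and let $\bar A_j$ be the average of $A_j$ over $s_j$. Then

$$
\Delta=\sum_js_ju_j\bar A_j+\sum_ju_j\,\partial_jA_j .
\tag{A6}
$$

We have $\mathbb E|\bar A_j|^2\le\Lambda V$, and both $|\partial_kA_j|$ and $|\partial_k\bar A_j|$ are at most $\sqrt\Lambda|\delta_k|$. For $j\ne k$, averaging over $s_j$ and $s_k$ gives

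$$
\mathbb E\big[s_js_k\,\bar A_j\cdot\bar A_k\big]=\mathbb E\big[\partial_k\bar A_j\cdot\partial_j\bar A_k\big].
$$

Moreover $\mathbb E(\sum_j|u_j||\delta_j|)^2\le|u|^2V$. The two sums in (A6) thus have second moments at most $2\Lambda|u|^2V$ and $\Lambda|u|^2V$, and

$$
\mathbb E|\Delta|^2\le6\kappa^2V .
\tag{A7}
$$

The first sum in (A6) has mean zero. For the second we use

$$
r\cdot\partial_jA_j=\frac12\int_{-1}^1\nabla G_j\Big(w+\sum_{i\ne j}s_i\delta_i+t\delta_j\Big)\cdot\delta_j\,dt .
$$

The displacement from $w$ in this formula has second moment at most $V$. Also, $\nabla G_j$ is $B\Lambda$-Lipschitz, and (A2) gives $u_j\,\mathbb E\nabla G_j(w)\cdot\delta_j=u_j^2V_j$. Hence

$$
|\mathbb E\,r\cdot\Delta-V|\le B\Lambda\sqrt V\sum_j|u_j|\sqrt{u_j^2V_j}\le B\kappa V .
\tag{A8}
$$

Apply Jensen's inequality in $s$, then (A1), (A3), (A7) and (A8). This gives

$$
\log\mathbb E\,e^{-L(b+\xi_{\rm C})}\ge-\mathbb E\,L(b+\xi_{\rm C})+\Big(\frac12-9B\kappa\Big)V-2B\kappa P|u|^2 .
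\tag{A9}
$$

Since $13B\kappa\le\epsilon/2$, the coefficient of $V$ in (A9) is at least the one in (A5). Together with (A4), this proves the lemma. $\square$

## Appendix B: Proof of Theorem 1

Fix the array of readouts $u$ and put $R=|u|^2$. At each position, assign the $N_c$ neurons to the channels by an independent uniform permutation. We label the neurons by $\nu$ and write $i(\nu)$ for their positions. Given $\tau>0$, call a neuron *heavy* if $|u_\nu|>\tau$ and *light* otherwise.

**Lemma 3.** *Let $0<\epsilon\le1/2$ and $R/\tau^2\le\epsilon N_c/2$. One can discard a random set of neurons, depending only on the $|u_\nu|$, the permutations and independent coins, so that the following hold.*

*(a) In each channel, the kept neurons are either a single heavy neuron, or light neurons with $\sum u_\nu^2\le2\tau^2$.*

*(b) Each neuron is discarded with probability at most $2\epsilon$.*

*(c) Let $\chi_\nu$ equal $0$, $1-\epsilon$ or $1$ according as $\nu$ is discarded, kept and light, or kept and heavy. For any fixed numbers $\phi_\nu$, the sum $\sum\chi_\nu\phi_\nu$ has mean $(1-\epsilon)^2\sum\phi_\nu$ and variance at most $3\epsilon\sum\phi_\nu^2$.*

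*Proof.* Reveal the permutations in $2n$ stages. First place the heavy neurons of positions $1,\dots,n$, and then the light ones. At the start of a stage, call a channel *full* if the neurons already placed in it have $\sum u_\nu^2>\tau^2$. Discard every neuron that lands in a full channel. A channel receives at most one neuron per stage, so (a) holds.

At most $\epsilon N_c/2$ channels are full, and at most that many neurons are heavy. Each stage therefore places its neurons by a uniform injection into at least $N_c/2$ available channels. Given the past, they all land in a full channel with the same probability, which is at most $\epsilon$.

Use independent coins to raise this conditional probability of being discarded to exactly $\epsilon$ in a light stage, and to $1-(1-\epsilon)^2$ in a heavy stage. This preserves (a), gives (b), and makes the conditional mean of every $\chi_\nu$ equal to $(1-\epsilon)^2$.

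Within a stage, the $\chi_\nu$ have a common conditional variance $q\le2\epsilon$. Since we sample without replacement, they have a common covariance $q'\in[-\epsilon,0]$. The contribution of the stage has conditional variance

$$
(q-q')\sum\phi_\nu^2+q'\Big(\sum\phi_\nu\Big)^2\le3\epsilon\sum\phi_\nu^2 .
$$

The centered contributions of the stages are martingale differences, and (c) follows. $\square$

Let $z_{\rm L}(u)$ be the average of $e^{-L(f_{\rm LCN})}$ over the filters. Let $z_{\rm C}(u)$ be the average of $e^{-L(f_{\rm CNN})}$ over the filters, the permutations, and independent sign changes of all readouts. By the symmetries of the prior, $Z_{\rm LCN}=\mathbb Ez_{\rm L}(u)$ and $Z_{\rm CNN}=\mathbb Ez_{\rm C}(u)$. Choose

$$
\epsilon=14\Big(\frac{B^2R\Lambda^2}{N_c}\Big)^{1/3},\qquad\tau=\frac{\epsilon}{37B\Lambda}.
$$

Then $R/\tau^2\le\epsilon N_c/2$ and $\sqrt2\,\Lambda\tau\le\epsilon/(26B)$. We claim that

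$$
z_{\rm C}(u)\ge e^{-C\epsilon P(1+R)}\,z_{\rm L}(u).
\tag{B1}
$$

If $\epsilon>1/2$, this follows from $z_{\rm L}\le1$ and from Jensen's bound $z_{\rm C}\ge e^{-L(0)-BPR/2}$. Otherwise, apply Lemma 3 and condition on the permutations and coins. There are three steps.

*Remove the discarded neurons.* Let $R_{\rm d}$ be the sum of their $u_\nu^2$. Averaged over their signs, they increase $L$ by at most $BPR_{\rm d}/2$. By Jensen's inequality we may delete them at the cost of a factor $e^{-BPR_{\rm d}/2}$.

*Untie the channels one at a time.* A channel with a single heavy neuron has the same law in both architectures. To any other channel we apply Lemma 2, conditionally on the output $b$ of the remaining channels. The total cost is a factor $e^{-C\epsilon PR}$. We reach the output

$$
\tilde f=\sum_\nu\chi_\nu u_\nu\,\sigma(X_{i(\nu)}w_\nu),
$$

in which every neuron has its own independent filter.

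*Average over the permutations and coins.* At fixed filters, Lemma 3 gives

$$
\mathbb E\Big[L(\tilde f)+\tfrac12BPR_{\rm d}\Big]\le L\big((1-\epsilon)^2f_{\rm LCN}\big)+C\epsilon PR\le L(f_{\rm LCN})+2\epsilon L(0)+C\epsilon PR .
$$

The last step uses convexity and $L\ge0$. One more application of Jensen's inequality proves (B1).

Averaging (B1) over $u$ and applying Jensen's inequality to the LCN posterior, we obtain

$$
\log\frac{Z_{\rm LCN}}{Z_{\rm CNN}}\le CP\Big(\frac{\Lambda^2}{N_c}\Big)^{1/3}\big\langle(1+R)^{4/3}\big\rangle_{\rm LCN}.
$$

It remains to bound $R$. Convexity gives $-t\frac{d}{dt}L(tf)\le L(0)-L(tf)\le BP$, so $t^{-BP}e^{-L(tf)}$ is nonincreasing in $t>0$. Condition on the filters and on the direction of $v$. The posterior law of $\lambda_1|v|^2$ then has a nonincreasing density with respect to the $\chi^2$ law with $N_1+BP$ degrees of freedom, and so is stochastically dominated by it. Hence

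$$
\langle R^2\rangle\le\frac{(N_1+BP+2)^2}{\lambda_1^2N_1^2}\le\frac{(3+B\alpha_1)^2}{\lambda_1^2},
$$

and Eq. (3) follows. $\square$

## Appendix C: The quadratic loss

We use the following observation here and in Appendix E.

**Moment transfer.** If $L\ge0$ has prior mean at most $CP$, then $Z\ge e^{-CP}$, so the posterior has density at most $e^{CP}$ with respect to the prior. Any nonnegative variable whose prior probability of exceeding $C+z$ is at most $e^{-cPz^2}$ then has bounded posterior moments of every order.

To prove Corollary 2, let $q(t)=t^2/2T$ and

$$
q_A(t)=\frac{A^2}{T}\Big(\sqrt{1+t^2/A^2}-1\Big),\qquad\text{so that}\qquad0\le q-q_A\le\frac{t^4}{8TA^2}.
$$

The losses $q_A(f-y^\mu)$ satisfy (H2) with $B$ depending on $A$ and $T$. Denote their evidence by $Z^A$. Standard bounds on Gaussian matrices give $\mathbb E\max_i\|X_i\|^2=O(1)$. Theorem 1 therefore yields

$$
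\mathbb E\log Z_{\rm LCN}\le\mathbb E\log Z^A_{\rm LCN}\le\mathbb E\log Z^A_{\rm CNN}+C_AP^{2/3}.
$$

In the CNN, now replace $q_A$ by $q$ one example at a time. At step $\mu$, let $\langle\cdot\rangle_\mu$ be the current posterior with example $\mu$ removed, and let $t=f_\mu-y^\mu$. The log-evidence decreases by

$$
\log\frac{\langle e^{-q_A(t)}\rangle_\mu}{\langle e^{-q(t)}\rangle_\mu}
\le\frac1{8TA^2}\,\frac{\langle t^4e^{-q_A(t)}\rangle_\mu}{\langle e^{-q_A(t)}\rangle_\mu}
\le\frac{\langle t^4\rangle_\mu}{8TA^2}.
$$

The first inequality is Jensen's. The second holds because $t^4$ increases and $e^{-q_A(t)}$ decreases with $|t|$.

The measure $\langle\cdot\rangle_\mu$ is independent of $x^\mu$. Let $W$ be the $N_c\times M$ matrix of filters. At fixed weights, $f_\mu$ is an odd function of the patches, with Lipschitz constant at most $|u|\,\|W\|/\sqrt{\lambda_0M}$. By Gaussian concentration, its fourth moment over $x^\mu$ is at most $C|u|^4\|W\|^4/M^2$.

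Moment transfer applies to $|u|$ and to $\|W\|/\sqrt M$, with constants independent of $A$ because $q_A\le q$. The expected total decrease is thus at most $CP/A^2$. Let $P\to\infty$ and then $A\to\infty$. $\square$

## Appendix D: Proof of Theorem 2

The upper bound is Theorem 1. Taking $n=1$ shows that $\Pi\ge0$, so we may assume $\rho>0$. Write $\sigma_k=\mathbb E\sigma(g)^k$.

*The training set.* Let $m=\lfloor\Lambda\rfloor$, and let $D$ be a large integer, to be fixed below. Let $M$ be the largest power of two with $mM\le DN_c$, and take $n=DM$ non-overlapping positions. Both $m$ and $M$ diverge. Let $(y_{it})$ be an $M\times M$ Hadamard matrix.

For each pair $i,t\le M$, include $m$ copies of an example with label $y_{it}$. Its row in $X_i$ is the basis vector $e_t$, and its rows in all other $X_j$ vanish. Then $P=mM^2\le N_1$ and $\|X_i\|^2\le m\le\Lambda$.

Let $f_{it}$ be the output on this example. The logistic loss is

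$$
L=P\log2-J\sum_a\sum_{i\le M}g_i^aY_i^a+m\sum_{i,t}\log\cosh\frac{f_{it}}2 ,
\tag{D1}
$$

where the $g_i^a=\sqrt{\lambda_1}\,v_i^a$ are standard Gaussians and

$$
Y_i^a=\frac1{\sqrt M}\sum_ty_{it}\,\sigma(w_{i,t}^a),\qquad J^2=\frac{m^2}{4\lambda_1DN_c}\ \longrightarrow\ \frac{\rho}{4\lambda_1D}.
$$

We take $D$ large enough that eventually $J\le1/2$. Below, $C$ is an absolute constant.

*The CNN.* Here $w_i^a=w^a$, and orthogonality gives $\sum_i(Y_i^a)^2=\sum_t\sigma(w_t^a)^2$. Dropping the nonnegative last term of (D1) and integrating over the readouts, we get

$$
2^PZ_{\rm CNN}\le\big(\mathbb E\,e^{J^2\sigma(g)^2/2}\big)^{MN_c}.
\tag{D2}
$$

*The LCN.* Here the $Y_i^a$ are independent copies of a variable $Y$, which is sub-Gaussian with variance proxy 1. Let $\tilde{\mathbb E}$ be the product measure in which each neuron with $i\le M$ is tilted by $e^{JgY}$. Jensen's inequality and $\log\cosh(f/2)\le f^2/8$ give

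$$
2^PZ_{\rm LCN}\ge\big(\mathbb E\,e^{J^2Y^2/2}\big)^{MN_c}\exp\Big(-\frac m8\sum_{i,t}\tilde{\mathbb E}f_{it}^2\Big).
\tag{D3}
$$

Under the tilt, the law of the filter is reweighted by $e^{J^2Y^2/2}$, and $g$ is conditionally $\mathcal N(JY,1)$. Thus $\tilde{\mathbb E}g^2\le C$ and $0\le\tilde{\mathbb E}gY\le CJ$. The variables $y_{it}\sigma(w_t)$ remain exchangeable in $t$, so $|\tilde{\mathbb E}\,g\sigma(w_t)|\le CJ/\sqrt M$.

The output $f_{it}$ is a sum of $N_c$ independent terms $u\,\sigma(w_t)$ with $u=2Jg/(m\sqrt M)$. Using $mM>DN_c/2$, we find

$$
m\sum_{i,t}\tilde{\mathbb E}f_{it}^2\le mM^2\,\frac{CJ^2}{m^2M}\Big(\frac{N_c^2J^2}M+N_c\Big)\le CMN_c\Big(\frac{J^4}D+\frac1m\Big).
\tag{D4}
$$

*Comparison.* We have $\mathbb EY^2=\sigma_2$ and $\mathbb EY^4=3\sigma_2^2+O(1/M)$. Expand the logarithms of the two expectations in (D2) and (D3) to order $J^4$. The remainders are at most $CJ^6$, uniformly in $M$, by sub-Gaussianity. With (D4) this gives

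$$
\frac1{MN_c}\log\frac{Z_{\rm LCN}}{Z_{\rm CNN}}\ge J^4\Big(\frac{3\sigma_2^2-\sigma_4}8-CJ^2-\frac CD\Big)-o(1).
$$

Fix $D$, depending only on $\sigma$ and $\lambda_1$, so that the bracket is eventually at least $(3\sigma_2^2-\sigma_4)/16$. Since $P\le DMN_c$, the lower bound in Eq. (6) follows. The final equivalence follows by passing to subsequences, because $\Pi$ is nondecreasing in $\Lambda$.

*The moment condition.* For tanh and erf, $\sigma$ is increasing and $\sigma(x)/x$ is strictly decreasing on $x>0$. Hence $\sigma(x)^2-\sigma_2x^2$ changes sign once there, from positive to negative, at some $x_0$. This function has Gaussian mean zero, so

$$
\sigma_4-3\sigma_2^2=\mathbb E\Big[\big(\sigma(g)^2-\sigma_2g^2\big)\big(\sigma(g)^2+\sigma_2g^2-2\sigma_2x_0^2\big)\Big]<0 .\qquad\square
$$

## Appendix E: Proof of Theorem 3

Assume that the hypothesis holds for the pair $(1,2)$. For a small $\gamma>0$, call the first $N'=\lceil\gamma N_c\rceil$ channels the *block*. Let $\xi$ be its output, $b=f-\xi$ the output of the other channels, and $R'$ the sum of its $(u_i^a)^2$. Let $Z_\gamma$ be the evidence of the network in which only the block has tied filters. Until $\gamma$ is fixed in Step 2, constants depend only on the quantities fixed in the theorem.

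Given $u$, the variable $|\xi|/(|u|\sqrt P)$ has prior mean at most $\sqrt n$ and is $\sqrt{n\Lambda/P}$-Lipschitz in the filters, whether the block is tied or not. The same holds with $f$ in place of $\xi$. By moment transfer, $|u|$, $|\xi|/\sqrt P$ and $|f|/\sqrt P$ have bounded moments under the posteriors of $Z_{\rm LCN}$ and of $Z_\gamma$.

The Gaussian Poincaré inequality gives $\|K^{ij}\|\le\Lambda$. Therefore

$$
|F_{ij}|\le C,\qquad|F_{ij}(f)-F_{ij}(b)|\le C|\xi|/\sqrt P .
\tag{E1}
$$

**Step 1: an event of positive probability under the LCN posterior.** Since $F_{12}$ is bounded, $|F_{12}(f)|\ge\theta/2$ with probability at least some constant $p_0>0$.

The channels are exchangeable, so $\langle R'\rangle\le C\gamma$. The output $\xi^a$ of channel $a$ obeys $|\xi^a|^2\le nP|u^a|^2$, and exchangeability also gives

$$
\langle|\xi|^2\rangle\le N'\langle|\xi^1|^2\rangle+(N'/N_c)^2\langle|f|^2\rangle\le C\gamma P .
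$$

The prior probability that more than half of all channels have $|v_1^av_2^a|\le\iota$ is at most $\big(4\Pr(|v_1v_2|\le\iota)\big)^{N_c/2}$. For a small constant $\iota>0$ this remains $o(1)$ after multiplication by the bound $e^{CP}$ on the posterior density. By exchangeability and Chebyshev's inequality, at least $N'/4$ channels of the block then have $|v_1^av_2^a|>\iota$, with probability $1-o(1)$.

Combine these facts with Markov's inequality and (E1). For small $\gamma$ and large $P$, the event

$$
\mathcal E=\Big\{|F_{12}(b)|\ge\theta/4,\quad R'\le C\gamma,\quad\#\{a\le N':|v_1^av_2^a|>\iota\}\ge N'/4\Big\}
$$

has posterior probability at least $p_0/2$. It depends only on $b$ and on the absolute values of the readouts of the block.

**Step 2: tying the block.** Fix $b$ and the readouts of the block in $\mathcal E$. Lemma 1 applies to the block, tied or not, with $\kappa=\Lambda\sqrt{nR'}\le C\sqrt\gamma$. Both $V$ and $\mathbb E|\xi|^2$ are at most $C\gamma P$.

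Each $\xi_\mu$ is a sum over channels of independent symmetric terms bounded by $\sqrt n|u^a|$, so $\mathbb E|\xi_\mu|^3\le C\gamma^{3/2}$. Expanding $\mathbb EL(b+\xi)$ to second order gives

$$
\log\mathbb E_w\,e^{-L(b+\xi)}=-L(b)+\frac P2\sum_{a\le N'}\sum_{i,j}u_i^au_j^aF_{ij}(b)+O(\gamma^{3/2}P).
$$

The inner sum runs over all pairs for the tied block, and over $i=j$ for the untied one.

Now average over the signs of the readouts of the block. These affect neither $\mathcal E$ nor the untied expectation. Jensen's inequality in the signs at positions $i\ge3$ shows that the ratio of the tied to the untied expectation is at least

$$
e^{-C\gamma^{3/2}P}\prod_{a\le N'}\cosh\big(\alpha_1v_1^av_2^aF_{12}(b)\big)\ \ge\ e^{(c\gamma-C\gamma^{3/2})P}.
$$

Fix $\gamma$ small enough and integrate over $\mathcal E$. We obtain $Z_\gamma\ge\frac12p_0\,e^{c\gamma P/2}Z_{\rm LCN}$.

**Step 3: tying the other channels.** Under the posterior of $Z_\gamma$, we have $L(\xi)\le L(0)+B\sqrt P|\xi|\le CP$ with probability at least $1/2$. Fix any configuration of the block with this property.

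The loss $L(\xi+\cdot)$ satisfies (H2) with a larger constant. The remaining $N_c-N'$ channels form a network of the type (1), with readout precision between $\lambda_1$ and $2\lambda_1$. Apply Theorem 1 to them and integrate over the block. This gives $Z_{\rm CNN}\ge\frac12e^{-CP^{2/3}}Z_\gamma$, which together with Step 2 proves Eq. (8). $\square$
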